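# Identifiability of Topologically Regularised Non-negative Matrix Factorisation for Typical Connected Image Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-NMF uses persistent homology to favour basis images whose superlevel sets are connected. We prove that this preference identifies typical parts. The domain is a grid of dimension at least two with $d$ pixels, and the rank $r$ is at most a small power of $d$. The atoms are drawn independently and uniformly from the images that satisfy the prior and lie in a band above a template. The templates satisfy the prior and have few jumps, but are otherwise arbitrary. With high probability, any linear combination of the atoms that satisfies the prior is a multiple of one atom, up to a relative coefficient error $O(r\log d/d)$. If the atoms are rounded to a grey scale whose step lies in a specified range, the generating factorisation is the unique global minimiser for noiseless data, up to order and scale. This holds for every non-negative coefficient matrix of full column rank and every positive regularisation weight. Both factors may be strictly positive, so neither needs to be separable or sufficiently scattered. For fixed rank and well-conditioned coefficients, we also prove that global minimisers are consistent under Gaussian noise of fixed variance. Identifiability can fail in dimension one, and stability can fail when the band has width zero.

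## 1. Introduction

Non-negative matrix factorisation (NMF) writes observations as additive combinations of a few basis vectors [1]. These vectors are usually read as the parts from which the data were made. Such a reading is justified only if the data determine them, and non-negativity often does not. When every observation contains some of every part, one part can be added to another and the coefficients adjusted, with no change in the reconstruction.

De Jong van Lier, Kaji and Kim [2] proposed to choose among factorisations by their topology. Their method, Top-NMF, penalises the total squared persistence of each basis image. In their experiments it recovers generating atoms that standard NMF leaves mixed. Their analysis describes the scores and the stationarity of the iterates, but it does not say when a minimiser consists of the generating atoms.

Connectivity may appear too weak for this purpose. Two overlapping bumps can add up to a single bump, and separate regions of an image can be joined by thin paths at little cost. However, a typical image with connected superlevel sets satisfies the prior only narrowly. At many pixels it relies on a single neighbour that is barely higher. Adding a small multiple of another typical image reverses some of these comparisons, and the reversals create local maxima that persistent homology detects.

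We turn this observation into a recovery theorem on grids of dimension at least two. Each atom is drawn independently and uniformly from the zero set of the penalty, within a band above a template with few jumps. For ranks up to a small power of the number of pixels, we bound the total persistence of all mixtures from below at once. For suitably digitised atoms, this gives exact identifiability with any non-negative coefficient matrix of full column rank. For both digitised and real-valued atoms, it gives error bounds for global minimisers on noisy data, under an explicit smallness condition. The atoms may overlap completely and may share the same template.

**Organisation.** Section 2 discusses earlier work, and Section 3 describes the objective and the model. Section 4 relates local maxima to total persistence. Section 5 states the identifiability results and examines their hypotheses, and Section 6 treats noise. The longer proofs are in the appendix.

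## 2. Related Work

**Identifiability of NMF.** Donoho and Stodden [3] proved uniqueness under a separability assumption, which gives each part a pixel of its own. Huang, Sidiropoulos and Swami [4] replaced this by the sufficiently scattered condition on both factors. With a volume criterion, the condition is needed for one factor only [5], and recent maximum-volume methods also rely on it [6, 7]. These conditions force zero entries in at least one factor. Bounded variants ask instead that the entries attain prescribed bounds [8]. Independent component analysis separates sources through their statistical independence [9]. Our atoms are also drawn independently, but the criterion that we analyse uses neither their distribution nor the band containing them.

**Unimodality and topological priors.** On a line, connected superlevel sets amount to unimodality, a constraint used in least squares by Bro and Sidiropoulos [10]. The closest earlier identifiability results are those of Ang, Gillis, Vandaele and De Sterck [11], who treat one-dimensional unimodal factors under restrictions on their supports. Persistence losses are used in image segmentation [12], and their optimisation is analysed in [13]. We know of no earlier recovery theorem for the objective of [2].

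**Random images and random subspaces.** Burdzy and Pal [14] studied random labellings of a grid conditioned to have one peak. They bounded the number of such labellings from below by placing the highest labels on a sparse lattice. Lemma A.1 is a multiscale form of their construction. Our main theorem is analogous to results showing that the span of random sign vectors [15], or of random sparse vectors [16], contains essentially no further vectors of the same kind. The use of arbitrary templates follows smoothed analysis [17]. The proofs also adapt the local modifications of Kesten's pattern theorem [18] and the ascent argument behind Ekeland's variational principle [19].

## 3. Typical Atoms and Problem Setup

Let $\Omega=\{1,\dots,N\}^m$ with nearest-neighbour adjacency, and put $d=N^m$. We assume $m\ge2$ unless stated otherwise. An image $z:\Omega\to\mathbb R$ is identified with a row vector. It is *unimodal* if every non-empty superlevel set $\{z\ge\tau\}$ is connected. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. We write $s_r(\cdot)$ for the $r$th largest singular value.

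Let $\mathrm{TP}(z)$ be the sum of the squared lengths of the finite bars in the $0$-dimensional persistent homology of the superlevel filtration [20]. This is the score $\mathrm{TP}^{(0)}$ of [2], and it vanishes exactly when $z$ is unimodal. Given $X\in\mathbb R^{n\times d}$ and $\lambda>0$, Top-NMF minimises

$$
F(W',V')=\frac1{nd}\|X-W'V'\|_F^2+\frac\lambda r\sum_{j=1}^r\mathrm{TP}(v_j') \tag{1}
$$

over $W'\in\mathbb R_{\ge0}^{n\times r}$ and $V'\in\mathbb R_{\ge0}^{r\times d}$ whose rows satisfy $\|v_j'\|_\infty=1$. This is the averaged objective used in the experiments of [2].

Fix a band width $0<\delta\le1$. A *template* is a unimodal image $g:\Omega\to[0,1-\delta]$ that changes value across at most $d/\sqrt N$ edges. Its set of admissible textures is

$$
\mathcal U(g)=\{u\in[0,1]^\Omega: g+\delta u\text{ is unimodal}\}.
$$

This set has positive volume by Lemma A.1. Given templates $g_1,\dots,g_r$, draw $u_j$ independently and uniformly from $\mathcal U(g_j)$. For a resolution parameter $\omega>0$, we consider two models for the rows $v_j$ of the atom matrix $V$.

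- In the *continuous model*, $v_j=g_j+\delta u_j$.
- In the *digitised model*, $v_j$ is $g_j+\delta u_j$ rounded down to a multiple of $\omega\delta$.

A non-decreasing function of a unimodal image is unimodal, so the atoms have zero penalty in both models. When $g_j=0$ and $\delta=1$, the continuous model is the uniform distribution on all unimodal images with values in $[0,1]$. Other templates prescribe the shapes of the parts.

**Proposition 3.1.** *Let $f:\Omega\to[0,1-\delta]$ be unimodal, and suppose that the sum of $|f(p)-f(q)|$ over all edges is at most $\delta d/\sqrt N$. Then some template satisfies $g\le f\le g+\delta$.*

*Proof.* For $s\in[0,\delta)$, the image $g_s=\max\{0,s+\delta\lfloor(f-s)/\delta\rfloor\}$ is unimodal and satisfies both inequalities. For uniform $s$, it changes across an edge $pq$ with probability at most $|f(p)-f(q)|/\delta$. Hence some $g_s$ is a template. ∎

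For samples of a fixed Lipschitz function, or of a binary shape with piecewise smooth boundary, the sum is $O(d/N)$. Such an image, if unimodal, therefore lies in one of our bands once the grid is fine enough.

## 4. Peaks as Witnesses of Mixing

List the pixels of a $2\times2$ grid in cyclic order, and take

$$
v_1=(5,4,3,1),\qquad v_2=(5,1,3,4).
$$

Both images are positive and unimodal, with their maximum at the same pixel. The third pixel reaches that maximum by a different route in each. In the sum $(10,5,6,5)$ both routes are lost, and the third pixel becomes a second local maximum.

The *star* of a pixel consists of that pixel and its neighbours. A pixel $p$ is a *peak of height* $h>0$ of $x$ if $x(p)\ge x(q)+h$ for every neighbour $q$. Many separated peaks force a large penalty, even after a perturbation.

**Proposition 4.1.** *Suppose that $x$ has $P$ peaks of height $h$ with disjoint stars. Then every image $z$ satisfies*

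$$
\mathrm{TP}(z)+4\|z-x\|_2^2\ge(P-1)h^2/4.
$$

*Proof.* At most $16\|z-x\|_2^2/h^2$ of the stars contain a pixel where $|z-x|>h/4$. The centres of the other stars are peaks of $z$ of height $h/2$. Each gives birth to a component that stays isolated over a threshold interval of length $h/2$. At most one of the resulting bars is infinite, and each finite one contributes at least $h^2/4$. ∎

## 5. Identifiability of Top-NMF

For $a\in\mathbb R^r\setminus\{0\}$, choose a *dominant index* $j$ with $|a_j|=\|a\|_\infty$, and define the *mixing level*

$$
\varepsilon(a)=\frac1{|a_j|}\Big(\sum_{i\ne j}a_i^2\Big)^{1/2}.
$$

It vanishes exactly when the mixture $aV=\sum_i a_iv_i$ involves one atom. The coefficients may have either sign.

### 5.1. The topology of mixtures

**Theorem 5.1.** *For each $m\ge2$ there are constants $c,C_0>0$ with the following property. Let $0<\delta\le1$, let $g_1,\dots,g_r$ be templates, and suppose that*

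$$
r\ge2,\qquad \frac{C_0\,r\log r}{d}\le\omega\le r^{-C_0}. \tag{2}
$$

*In either model, the following statements hold with probability at least $1-e^{-c\omega d}$.*

1. *We have $s_r(V)\ge c\delta\sqrt d$.*
2. *Let $a$ be any non-zero vector with $\varepsilon(a)\ge\omega$ in the continuous model, or with $\varepsilon(a)>0$ in the digitised model. Put $\bar\varepsilon=\min\{\varepsilon(a),r^{-C_0}\}$. Then $aV$ has at least $1+cd\max\{\bar\varepsilon,\omega\}$ peaks of height $c\delta\|a\|_\infty\bar\varepsilon$, with disjoint stars.*

The proof occupies Appendices A.1–A.6. By Proposition 4.1, every such $a$ and every image $z$ satisfy

$$
\mathrm{TP}(z)+4\|z-aV\|_2^2\ \ge\ c\,\delta^2\|a\|_\infty^2\,d\,\max\{\bar\varepsilon,\omega\}\,\bar\varepsilon^{\,2}. \tag{3}
$$

Condition (2) allows ranks $r\le d^{c}$. In the continuous model we may then take $\omega=Cr\log d/d$. Outside a fraction $d^{-r}$ of the volume of $\prod_j\mathcal U(g_j)$, every unimodal mixture therefore has mixing level $O(r\log d/d)$.

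### 5.2. Exact recovery

**Corollary 5.2.** *Consider the digitised model under the hypotheses of Theorem 5.1. With probability at least $1-e^{-c\omega d}$, the following holds for every $W\in\mathbb R_{\ge0}^{n\times r}$ of rank $r$ and every $\lambda>0$. If $X=WV$, every global minimiser of (1) equals $(W,V)$ up to a permutation and positive rescaling of the atoms.*

*Proof.* The generating pair, suitably rescaled, has objective zero. A minimiser therefore has unimodal rows and satisfies $W'V'=WV$. This product has rank $r$, so $V'=AV$ and $W'=WA^{-1}$ for an invertible matrix $A$. By Theorem 5.1, each row of $A$ has exactly one non-zero entry. These entries lie in distinct columns because $A$ is invertible, and they are positive because $V$ and $V'$ are non-negative. ∎

In particular, $n=r$ observations suffice. If all templates are at least $1/2$ and $W$ is positive, neither factor has a zero entry. The conditions of [3–7] then fail, while the corollary still applies.

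### 5.3. The role of the hypotheses

Suppose that the entries of $W$ lie in $[1,2]$, and let $0\le\tau\le1/2$. Obtain $V_\tau$ by replacing $v_1$ with $v_1+\tau v_2$. Obtain $W_\tau$ by subtracting $\tau$ times the first column of $W$ from the second. Both matrices are non-negative and $W_\tau V_\tau=WV$. The uniqueness in Corollary 5.2 is thus due to the topological term. The same family shows why the other hypotheses appear.

**Proposition 5.3.**

1. *In the continuous model, almost surely, all rows of $V_\tau$ are unimodal for sufficiently small $\tau$.*
2. *Let $m=1$, and let the templates be non-increasing with $g_j(1)\ge g_j(2)+\delta$. In either model, all rows of $V_\tau$ are unimodal for every $\tau$.*
3. *Let $m\ge2$, and take the templates themselves as atoms. For every $\tau$, some unimodal image $z:\Omega\to[0,2]$ agrees with $v_1+\tau v_2$ outside $Cd^{1-1/(4m^2)}$ pixels.*

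The proof is in Appendix A.8. The first statement shows that recovery in the continuous model can only be approximate. The second excludes dimension one. By the third, untextured atoms admit perturbations of the data, of vanishing mean square, after which a mixed basis attains objective zero. Stability bounds that are uniform in the resolution must therefore depend on $\delta$.

## 6. Recovery from Noisy Observations

Let $X=WV+E$, where $W\in\mathbb R_{\ge0}^{n\times r}$ has rank $r$ and $E$ is arbitrary. Define

$$
\sigma=\sqrt{\frac{2r}{nd}}\,\|E\|_{\mathrm{op}},\qquad w=\frac{s_r(W)}{\sqrt n},\qquad \kappa=\frac{\|W\|_F}{s_r(W)}.
$$

**Theorem 6.1.** *Assume (2), with $C_0$ sufficiently large, and suppose that $V$ satisfies the conclusions of Theorem 5.1. For a suitable constant $C$, put*

$$
\beta=Cr^{3/2}\,\frac\sigma\delta\Big(\frac1{\sqrt\lambda}+\frac1{w\delta}\Big),\qquad
\varepsilon_*=\begin{cases}\omega+\beta^{2/3}&\text{in the continuous model},\\ \beta/\sqrt\omega&\text{in the digitised model}.\end{cases}
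$$

*Suppose that $\varepsilon_*\le\delta/(\kappa r^{2C_0})$. Let $(W',V')$ be any feasible pair whose objective is at most that of the rescaled generating pair, such as a global minimiser. Then there is a permutation $\pi$ with*

$$
\sin\angle(v_j',v_{\pi(j)})\le C\sqrt r\,\varepsilon_*/\delta,\qquad j=1,\dots,r.
$$

The proof is in Appendix A.7. Since the noise enters through its operator norm, it need not be small at individual pixels.

**Corollary 6.2.** *Fix $r\ge2$, $\delta$ and $\lambda$. Let $n,d\to\infty$, with $w$ bounded away from zero and $\kappa$ bounded. Suppose that $E$ has independent centred Gaussian entries of fixed variance. With probability tending to one, every global minimiser recovers all atoms, up to order, with angular error*

- *$O(n^{-1/3}+d^{-1/3})$ in the continuous model;*
- *$O(n^{-1/2}+d^{-1/2})$ in the digitised model with a fixed $\omega\in(0,r^{-C_0}]$.*

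*Proof.* With probability tending to one, $\|E\|_{\mathrm{op}}=O(\sqrt n+\sqrt d)$ [21, Theorem 4.4.5]. Hence $\beta=O(n^{-1/2}+d^{-1/2})$. Apply Theorems 5.1 and 6.1, taking $\omega=d^{-1/2}$ in the continuous model. ∎

## 7. Conclusion

For typical connected parts on grids of dimension at least two, the persistence penalty resolves the mixing ambiguity of NMF. Recovery is exact for suitably digitised atoms and approximate for real-valued ones, and in both cases it is stable under noise. It requires no zero entries in either factor.

The results concern global minimisers at the correct rank, and we do not show that a first-order method finds them. The mechanism relies on texture at the pixel scale, so the theorems do not cover the binary glyphs or the one-dimensional signals tested in [2]. The proofs give large constants and a very small exponent in the rank condition. We do not claim that the rates are optimal.

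It remains open whether the rank may be proportional to the number of pixels, and whether a similar theorem holds for typical atoms that are also required to have no holes.

## Appendix A. Proofs and Further Analysis

In Sections A.1–A.6 we divide all images by $\delta$. An unrounded atom is then $g+u$, and rounding is to multiples of $\omega$. The constant $C_0$ is chosen last, and no other constant depends on it. Condition (2) gives $d\ge r^{C_0}$, so $d$ may be assumed larger than any fixed power of $r$.

We use the Chernoff bounds for a sum $Y$ of independent indicators with mean $\mu$:

$$
\mathbb P(Y\le\mu/2)\le e^{-\mu/8},\qquad \mathbb P(Y\ge y)\le(e\mu/y)^y\quad(y>0). \tag{4}
$$

An image with distinct values is unimodal exactly when every pixel but one has a higher neighbour. We call the exceptional pixel its *summit*. Unrounded atoms have distinct values almost surely.

### A.1. The volume of the admissible set

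Fix a template $g$, and let $K$ be the largest integer with $2^K\le N^{1/(4m)}$. Let $H_i$ be the set of pixels with at least one coordinate divisible by $2^i$, so that $|H_i|\le m2^{-i}d$.

A *box* is a cube $2^Ky+\{0,\dots,2^K\}^m\subseteq\Omega$ with $y\in\mathbb Z^m$. Its *interior* is its part outside $H_K$. Let $Z$ be the union of the interiors of the boxes on which $g$ is constant, and put $S=\Omega\setminus Z$. A pixel of $S$ lies in $H_K$, within distance $2^K$ of the boundary of $\Omega$, or in a box containing a jump of $g$. Hence

$$
|S|\le C\big(2^{-K}d+2^Kd/N+2^{Km}d/\sqrt N\big)\le Cd^{1-1/(4m^2)}. \tag{5}
$$

Since $m\ge2$, the boundary of a box is connected. Each excursion of a path into $Z$ can therefore be rerouted along the boundary of the same box, where $g$ has the same value. It follows that every non-empty set $S\cap\{g\ge\tau\}$ is connected.

For $1\le k\le K$, call the components of $Z\setminus H_k$ *cells*. They are cubes of side $2^k-1$. Let $n_k$ be their number. For a cell $Q$, let $\mathcal V_Q\subseteq[0,1]^Q$ consist of the configurations in which every pixel whose star lies in $Q$ has a higher neighbour. Membership depends only on the order of the values. The volume $\nu$ of $\mathcal V_Q$ is the same for all cells. We have $\nu\ge1/|Q|!$, since any order increasing in the first coordinate is allowed.

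**Lemma A.1.** *We have $\operatorname{vol}\mathcal U(g)\ge\nu^{n_k}\exp(-Ck2^{-k}d-C|S|\log d)$.*

*Proof.* We construct a product set inside $\mathcal U(g)$.

List $S$ as $p_1,p_2,\dots$ so that $g$ is non-increasing and each pixel after the first is adjacent to an earlier one. This is possible because the sets $S\cap\{g\ge\tau\}$ are connected. Divide $(1-2^{-K},1)$ into $d$ equal open intervals, and put $u(p_l)$ in the $l$th from the top. Every pixel of $S$ except $p_1$ then has a higher neighbour for $g+u$.

Next let $k\le i<K$ and $p\in Z\cap(H_i\setminus H_{i+1})$. Let $\ell(p)$ be the length of a shortest path from $p$ to $H_{i+1}$ that stays in $H_i$ and in the box of $p$. Keeping fixed a coordinate divisible by $2^i$ and decreasing another shows that $\ell(p)\le2^{i+1}$. Divide $(1-2^{-i},1-2^{-i-1})$ into $2^{i+1}$ equal open intervals, and put $u(p)$ in the $\ell(p)$th from the top. The next pixel on a shortest path is then higher than $p$.

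Finally, on each cell $Q$ take $u|_Q\in(1-2^{-k})\mathcal V_Q$. A pixel of $Q$ whose star leaves $Q$ has a higher neighbour in $H_k$.

Every pixel except $p_1$ now has a higher neighbour, so $g+u$ is unimodal. The set constructed has volume at least

$$
(2^Kd)^{-|S|}\ \prod_{i=k}^{K-1}4^{-(i+1)|H_i|}\ (1-2^{-k})^d\,\nu^{n_k}.
$$

The bound on $|H_i|$ gives the claim. ∎

### A.2. Near-ties are rare

The *block* $B(p)$ is the cube of $\ell_\infty$-radius $62$ centred at $p$. Let $B^+(p)$ be the cube of radius $63$, and let $\partial B(p)$ be the set of pixels outside $B(p)$ that are adjacent to it. Put

$$
M(p)=\max_{\partial B(p)}u.
$$

We call $p$ *$\eta$-good* for the atom if

- $B^+(p)\subseteq\Omega$ and $g$ is constant on $B^+(p)$;
- the summit is not in $B(p)$;
- $M(p)\ge2\eta$, and this value exceeds that of $u$ at every other pixel of $\partial B(p)$ by at least $\eta$.

If $p$ is good, the highest pixel of $B(p)$ has a higher neighbour, which must lie in $\partial B(p)$. Thus

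$$
0\le u<M(p)\quad\text{on }B(p). \tag{6}
$$

**Lemma A.2.** *Let $d^{-1/(10m^2)}\le\theta\le1$ and $\eta=c\theta^{2m+1}$. With probability at least $1-e^{-\theta d}$, all but $C_1\theta d$ pixels are $\eta$-good. Here $c$ and $C_1$ depend only on $m$.*

*Proof.* Choose the least $k\ge1$ for which the term $Ck2^{-k}$ in Lemma A.1 is at most $\theta$. Then $2^k\le C\theta^{-2}$, so $k\le K$ and each cell has $|Q|\le C\theta^{-2m}$ pixels.

Let $\mathcal E\subseteq[0,1]^\Omega$ be an event that depends only on the unordered values in each cell. For almost every $u\in\mathcal U(g)$, we have $u|_Q\in\mathcal V_Q$ for every cell not containing the summit. Under Lebesgue measure, the orders within the cells are independent of each other and of the unordered values. Summing over the exceptional cell gives

$$
\operatorname{vol}(\mathcal U(g)\cap\mathcal E)\le n_k\,\nu^{n_k-1}\operatorname{vol}\mathcal E.
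$$

Lemma A.1, (5) and the lower bound on $\theta$ now yield

$$
\mathbb P(\mathcal E)\le d\,|Q|!\;e^{\theta d+C|S|\log d}\operatorname{vol}\mathcal E\le e^{2\theta d}\operatorname{vol}\mathcal E. \tag{7}
$$

Call a pixel of a cell *crowded* if its value is at most $2\eta$ or lies within $\eta$ of another value in that cell. Reveal independent uniform values one at a time. Record a *collision* when a value is at most $2\eta$ or lies within $\eta$ of an earlier value in its cell. At each step this has conditional probability at most $2\eta|Q|$. By binomial domination and (4), the probability of at least $\theta d$ collisions is at most

$$
(2e\eta|Q|/\theta)^{\theta d}\le e^{-3\theta d},
$$

provided that the constant in $\eta$ is small.

A crowded pixel that is not a collision has its value within $\eta$ of that of a later collision in its cell. The non-collision values in a cell are more than $\eta$ apart, so each collision accounts for at most two of them. There are therefore at most three times as many crowded pixels as collisions. By (7), a uniform element of $\mathcal U(g)$ has more than $3\theta d$ crowded pixels with probability at most $e^{-\theta d}$.

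If $B^+(p)$ lies in $\Omega$ and avoids $S$, $H_k$, the crowded pixels and the summit, then it lies in one cell and $p$ is good. These conditions exclude at most $C_1\theta d$ pixels. ∎

### A.3. Resampling a block

Divide the pixels $p$ with $B^+(p)\subseteq\Omega$ into $127^m$ *classes* according to their coordinates modulo $127$. Blocks centred in one class are at distance at least three, so no star meets two of them.

Fix a class. Let $\mathcal F$ be generated by the summits of all atoms and by all texture values outside the blocks of this class. Given its summit, a texture is uniform subject to one constraint on the star of each other pixel. Hence, given $\mathcal F$, the restrictions $u_j|_{B(p)}$ are independent over all pairs $(j,p)$. Each is uniform on a subset of $[0,1]^{B(p)}$. For centres in the class, both $M(p)$ and goodness are determined by $\mathcal F$.

**Lemma A.3.** *Let $p$ be a centre in the class that is $\eta$-good for $u$, and write $B=B(p)$ and $M=M(p)$. Let $\|p'-p\|_\infty\le60$ and $0<|\zeta|\le1$. For each neighbour $q$ of $p'$, let $I_q$ be an interval in $[-|\zeta|M/5,|\zeta|M/5]$. Suppose that one of these intervals lies in $(0,\infty)$ and another in $(-\infty,0)$. Then every measurable $T\subseteq[M/5,3M/10]$ satisfies*

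$$
\mathbb P\Big(u(p')\in T,\ \ \zeta\big(u(p')-u(q)\big)\in I_q\text{ for all }q\ \Big|\ \mathcal F\Big)\ge\Big(\frac\eta{|B|}\Big)^{|B|}|T|\prod_q|I_q|.
$$

*Proof.* It suffices to exhibit admissible configurations on $B$ that satisfy the event and have at least this volume.

Let $q^*\in\partial B$ attain $M$, and let $B'$ be $B$ with the star of $p'$ removed. The set $B'$ is connected, because each of its pixels reaches the outer layer of $B$ by moving away from $p'$, and that layer is connected. List $B'$ starting from the neighbour of $q^*$, with each later pixel adjacent to an earlier one. Assign to these pixels decreasing disjoint open intervals of length $\eta/|B|$ inside $(M-\eta,M)$.

Every pixel of $B'$ now has a higher neighbour. So does every pixel of $\partial B\setminus\{q^*\}$, since its value is at most $M-\eta$ and it is adjacent to $B'$. By (6), the pixel $q^*$ is the summit or has a higher neighbour outside $B$.

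On the star of $p'$, take any values satisfying the event. They lie in $[0,M/2]\subseteq[0,M-\eta]$, so each neighbour of $p'$ has a higher neighbour in $B'$. The differences $u(p')-u(q)$ take both signs, so $p'$ has a higher neighbour too. These star values have volume $|T|\prod_q(|I_q|/|\zeta|)\ge|T|\prod_q|I_q|$. ∎

Unless stated otherwise, we take $T=[M/5,3M/10]$, whose length is at least $\eta/5$. By conditional independence, the lemma remains valid after conditioning also on the other atoms, and $p'$ may then depend on them.

### A.4. Mixtures close to one atom

Fix one class, with $n_0\ge cd$ centres. Choose a constant $\theta_0$ with $C_1\theta_0d\le n_0/10$, and let $\eta_0$ be the corresponding constant in Lemma A.2.

**Lemma A.4.** *With probability at least $1-e^{-c\omega d}$, we have $s_r(V)\ge c\sqrt d$ and the following holds. Suppose that $\|a\|_\infty=1$ and $0<\varepsilon(a)\le\eta_0/(40\sqrt r)$, with $\varepsilon(a)\ge\omega$ in the continuous model. Then $aV$ has at least $cd\max\{\varepsilon(a),\omega\}$ peaks of height $c\varepsilon(a)$ with disjoint stars.*

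*Proof.* Outside an event of probability $re^{-\theta_0d}$, each atom has at most $n_0/10$ centres in the class that are not $\eta_0$-good. This property is determined by $\mathcal F$. We assume it and condition on $\mathcal F$.

Call a centre $p$ *flat* if every template is constant on $B^+(p)$. At most $Crd/\sqrt N\le n_0/10$ centres are not flat.

*Step 1: a mixture has many non-zero differences.* Fix a unit vector $b\in\mathbb R^r$. Call a flat centre *usable* if the atoms for which it is good have total weight $\sum b_j^2\ge1/2$. By Markov's inequality, the weight condition fails at no more than $n_0/5$ centres. At least $7n_0/10$ centres are therefore usable.

For a usable $p$, fix a neighbour $p^+$ and put

$$
D_j=u_j(p)-u_j(p^+),\qquad G=\sum_jb_jD_j.
$$

The $D_j$ are independent and bounded by one in absolute value. If $p$ is good for atom $j$, Lemma A.3 shows that each of the events $D_j>\eta_0/5$ and $D_j<0$ has probability at least $c$. Hence $\operatorname{Var}G\ge c$.

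For an independent copy $G'$, we have $\mathbb E(G-G')^2\ge c$ and $\mathbb E(G-G')^4\le48$. The Paley–Zygmund inequality gives a constant $0<c_1\le\eta_0$ such that

$$
\mathbb P(|G|\ge c_1)\ge\tfrac12\,\mathbb P(|G-G'|\ge2c_1)\ge c. \tag{8}
$$

By (4), at least $cd$ usable centres have $|G|\ge c_1$, except with probability $e^{-cd}$.

The unit sphere has a net of $\ell_1$-radius $c_1/4$ with at most $(C\sqrt r)^r$ points. Passing from a net point to a nearby unit vector changes $G$ by at most $c_1/4$. Rounding the atoms changes the corresponding difference of the mixture by at most $\sqrt r\,\omega\le c_1/4$. A union bound over the net shows that, except with probability $e^{-cd}$, every unit vector $b$ has $cd$ disjoint edges across which $bV$ changes by at least $c_1/2$. Thus $s_r(V)\ge c\sqrt d$.

*Step 2: the dominant atom has near-ties on these edges.* Put $c_2=c_1/8$. Fix an index $j$, a sign $\zeta=\pm1$, a unit vector $b$ with $b_j=0$, and a scale $s=2^i\omega\le1$ with $i\ge0$ an integer. At least $n_0/2$ usable centres are good for atom $j$.

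At such a centre, reveal the other atoms first. If $|G|\ge c_1$, label the pixels $p,p^+$ as $p',q_0$ so that

$$
\sum_lb_l\big(u_l(p')-u_l(q_0)\big)\ge c_1. \tag{9}
$$

Now ask that

$$
\zeta\big(u_j(p')-u_j(q_0)\big)\in(-c_2s,0),\qquad \zeta\big(u_j(p')-u_j(q)\big)\in(\eta_0/5,2\eta_0/5) \tag{10}
$$

for the remaining neighbours $q$ of $p'$. Ask also that $g_j(p')+u_j(p')$ lie in the middle third of an interval between consecutive multiples of $\omega$. Since $\omega$ is small compared with $\eta_0$, this leaves a set $T$ of measure at least $\eta_0/30$ in Lemma A.3.

By (8) and Lemma A.3, all these requirements hold with probability at least $cs$, independently over the centres. They therefore hold in at least $csd$ blocks, except with probability $e^{-csd}$. We take a union bound over $j$, $\zeta$, $s$ and a net of the unit vectors with $b_j=0$, of the same radius as before. By (2), the total failure probability is at most

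$$
2r(C\sqrt r)^r\sum_{i\ge0}e^{-c2^i\omega d}\le e^{-c\omega d/2}.
$$

*Step 3: the near-ties become peaks.* Let $j$ be the dominant index of $a$, and write $aV=\zeta v_j+\varepsilon\,bV$, where $\varepsilon=\varepsilon(a)$, $\|b\|_2=1$ and $b_j=0$. We use the blocks supplied by a net point close to $b$, and choose the scale as follows.

- In the continuous model, take $s\le\varepsilon<2s$.
- In the digitised model with $c_2\varepsilon\ge\omega$, make the same choice. Rounding changes a difference of $v_j$ by at most $\omega\le c_2\varepsilon$.
- In the digitised model with $c_2\varepsilon<\omega$, take $s=\omega$. The middle-third condition and (10) then give $v_j(p')=v_j(q_0)$.

In every case, $s\ge c\max\{\varepsilon,\omega\}$ and $\zeta(v_j(p')-v_j(q_0))\ge-2c_2\varepsilon$. After the net and rounding errors, (9) gives $bV(p')-bV(q_0)\ge c_1/2$. Hence

$$
aV(p')-aV(q_0)\ge c_1\varepsilon/2-2c_2\varepsilon=c_1\varepsilon/4.
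$$

For any other neighbour $q$, flatness and (10) give

$$
aV(p')-aV(q)\ge\eta_0/5-\omega-2\varepsilon\sqrt r\ge\eta_0/10\ge\varepsilon.
$$

So each of these $csd$ blocks contains the star of a peak of height $c_1\varepsilon/4$. ∎

### A.5. Mixtures far from every atom

When many atoms contribute, resampling all of them in a block would cost a factor exponential in $r$. We instead find blocks in which resampling two atoms is enough.

**Lemma A.5.** *There is a constant $C_2$ such that the following holds with probability at least $1-\exp(-dr^{-C_2})$. Whenever $\|a\|_\infty=1$ and $\varepsilon(a)>\eta_0/(40\sqrt r)$, the image $aV$ has at least $dr^{-C_2}$ peaks of height $r^{-C_2}$ with disjoint stars.*

*Proof.* Such a vector has at least two entries of absolute value at least $\gamma=\eta_0/(40r)$.

Apply Lemma A.2 with $\theta=c_3r^{-m-2}$, where $c_3$ is a small constant, and let $\eta\ge r^{-C}$ be the resulting value. Call a pixel *regular* if it is $\eta$-good for all atoms. Let $\mathcal G$ be the event that at most $C_1r\theta d$ pixels are not regular. It does not depend on $a$, and it has probability at least $1-re^{-\theta d}$.

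Fix $a$ and put $\xi=\sum_ja_ju_j$. For a regular pixel $p$, define

$$
A(p)=\max_j|a_j|M_j(p),
$$

where $M_j(p)$ is the boundary maximum for atom $j$. Then $A(p)\ge2\eta$, and (6) gives $|\xi(p)|\le rA(p)$. Call $p$ *promising* if it is regular and $\xi\le\xi(p)+A(p)$ on $B(p)$.

*Step 1: there are many promising pixels.* From a regular pixel $p$ that is not promising, we can move to some $q\in B(p)$ with

$$
\xi(q)>\xi(p)+\max\{\eta,|\xi(p)|/r\}.
$$

Consider a sequence of values in $[-r,r]$ that increases in this way. It has at most $r\log(1/\eta)+1$ terms in $[-r,-r\eta]$, at most $2r+1$ in $(-r\eta,r\eta)$, and at most $2r\log(1/\eta)+1$ in $[r\eta,r]$. Its length is thus at most $R=\lceil10r\log(1/\eta)\rceil$. It follows that a cube of radius $62R$ consisting of regular pixels contains a promising pixel.

The grid contains at least $cd/R^m$ disjoint cubes of this radius. If $c_3$ is small, then $C_1r\theta d$ is at most half this number, uniformly in $r$. On $\mathcal G$ there are therefore at least $cd/R^m$ promising pixels, and some class contains at least $P=cd/R^m\ge dr^{-C}$ of them.

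*Step 2: a promising block can produce a peak.* Put $t=\gamma\eta/20$. Fix a class and condition on its $\mathcal F$. For a regular centre $p$, let $\mathcal P_p$ be the event that $p$ is promising. Let $\mathcal Q_p$ be the event that $\xi$ has a peak of height $t$ whose star lies in $B(p)$. We claim that

$$
\mathbb P(\mathcal Q_p\mid\mathcal F)\ge\alpha\,\mathbb P(\mathcal P_p\mid\mathcal F),\qquad \alpha=r^{-C}. \tag{11}
$$

Let $j$ attain $A=A(p)$, and choose $i\ne j$ with $|a_i|\ge\gamma$. Both indices are determined by $\mathcal F$. Reveal the remaining atoms on $B(p)$, and put $y=\xi-a_iu_i-a_ju_j$. By (6), the event $\mathcal P_p$ implies

$$
y\le y(p)+3A\quad\text{on }B(p). \tag{12}
$$

It suffices to show that $\mathcal Q_p$ has conditional probability at least $\alpha$ whenever the revealed atoms satisfy (12).

Take an edge at $p$, and start at an endpoint where $y$ is largest. Move to a neighbour as long as this increases $y$ by more than $A/20$. Sixty moves would stay in $B(p)$ and contradict (12). We therefore stop at a pixel $p'$ with $\|p'-p\|_\infty\le60$. Every neighbour $q$ of $p'$ satisfies $y(p')-y(q)\ge-A/20$, and some neighbour $q_0$ satisfies $y(p')-y(q_0)\ge0$.

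Apply Lemma A.3 at $p'$ to the two unrevealed atoms, with the following intervals.

| Atom | $\zeta$ | $I_{q_0}$ | $I_q$ for $q\ne q_0$ |
|---|---|---|---|
| $i$ | $a_i$ | $(3t,4t)$ | $(-t,0)$ |
| $j$ | $a_j$ | $(-t,0)$ | $(A/10,A/5)$ |

These intervals are allowed, since $|a_i|M_i(p)/5\ge8t$ and $A\ge2\eta\ge40t$. Each has length at least $t$. The two patterns thus occur together with probability at least

$$
\Big[(\eta/|B|)^{|B|}\,(\eta/5)\,t^{2m}\Big]^2\ge r^{-C}.
$$

When they occur, $\xi(p')-\xi(q_0)\ge2t$. For the other neighbours,

$$
\xi(p')-\xi(q)\ge-A/20-t+A/10\ge t.
$$

This proves (11).

*Step 3: concentration and uniformity in $a$.* Given $\mathcal F$, the pairs $(\mathcal P_p,\mathcal Q_p)$ are independent over the regular centres. Let $\mu$ be the conditional expected number of promising centres in the class.

If $\mu\le P/6$, then by (4) there are at least $P$ promising centres with probability at most $2^{-P}$. If $\mu>P/6$, then by (11) and (4) fewer than $\alpha P/12$ of the events $\mathcal Q_p$ occur with probability at most $e^{-\alpha P/48}$. Sum over the classes and use Step 1. Except on a subset of $\mathcal G$ of probability at most $Ce^{-\alpha P/48}$, the event $\mathcal G$ implies that some class has at least $\alpha P/12$ regular centres at which $\mathcal Q_p$ occurs.

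All templates are constant on these blocks, so the peaks of $\xi$ are peaks of the unrounded mixture. Changing $a$ by at most $t/4$ in $\ell_1$ changes each difference within a block by at most $t/4$. Rounding changes it by at most $r\omega\le t/4$. The peaks retain height $t/2$ after both changes.

The vectors under consideration have a net of $\ell_1$-radius $t/4$, chosen among themselves, with at most $(Cr/t)^r$ points. The total failure probability is at most

$$
re^{-\theta d}+C(Cr/t)^re^{-\alpha P/48}.
$$

Each of $\theta$, $t$, $\alpha$ and $P/d$ is at least $r^{-C}$, while $d\ge r^{C_0}$. The lemma follows when $C_0$ is large. ∎

### A.6. The topology of all mixtures

*Proof of Theorem 5.1.* Choose $C_0>C_2$ large enough for the preceding arguments. By (2), the conclusions of Lemmas A.4 and A.5 hold together with probability at least $1-e^{-c\omega d}$. The first assertion is part of Lemma A.4.

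For the second, scale $a$ so that $\|a\|_\infty=1$. One of the two lemmas applies. Since $\bar\varepsilon\le\varepsilon(a)$ and $\max\{\bar\varepsilon,\omega\}\le r^{-C_0}$, either lemma supplies at least $cd\max\{\bar\varepsilon,\omega\}$ peaks of height $c\bar\varepsilon$ with disjoint stars. This lower bound is at least two by (2), so halving $c$ gives the stated count. Restoring the factors $\delta$ and $\|a\|_\infty$ completes the proof. ∎

### A.7. Stability under noise

*Proof of Theorem 6.1.* We return to the original scale, in which the entries of $V$ lie in $[0,1]$.

Put $\Delta=W'V'-WV$. This matrix has rank at most $2r$, so $\langle E,\Delta\rangle\le\sqrt{2r}\,\|E\|_{\mathrm{op}}\|\Delta\|_F$. The generating pair has zero penalty, and comparison with its objective gives

$$
\frac{\|\Delta\|_F^2}{nd}+\frac\lambda r\sum_j\mathrm{TP}(v_j')\le2\sigma\frac{\|\Delta\|_F}{\sqrt{nd}}.
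$$

Consequently,

$$
\|\Delta\|_F\le2\sigma\sqrt{nd},\qquad \mathrm{TP}(v_j')\le r\sigma^2/\lambda. \tag{13}
$$

By the first assertion of Theorem 5.1,

$$
\rho:=\frac{\|\Delta\|_F}{s_r(W)s_r(V)}\le\frac{C\sigma}{w\delta}\le\beta\le\varepsilon_*\le\frac14.
$$

*Each learned row is close to an atom.* We have $s_r(W'V')\ge s_r(W)s_r(V)/2$, so $W'V'$ and $V'$ have the same row space. Hence $z_j=v_j'/\|v_j'\|_2$ can be written as $h_jW'V'$ with $\|h_j\|_2\le2/(s_r(W)s_r(V))$. Put $a^{(j)}=h_jW$. Then

$$
\|z_j-a^{(j)}V\|_2=\|h_j\Delta\|_2\le2\rho. \tag{14}
$$

In particular, $1/2\le\|a^{(j)}V\|_2\le3/2$, which gives

$$
\frac1{2r\sqrt d}\le\|a^{(j)}\|_\infty\le\frac C{\delta\sqrt d}. \tag{15}
$$

Also $\mathrm{TP}(z_j)\le\mathrm{TP}(v_j')$, because $\|v_j'\|_2\ge1$ and $\mathrm{TP}$ is homogeneous of degree two.

If the second assertion of Theorem 5.1 does not apply to $a^{(j)}$, then $\varepsilon(a^{(j)})\le\varepsilon_*$ already. Otherwise, (3) and (13)–(15) give

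$$
\max\{\bar\varepsilon,\omega\}\,\bar\varepsilon^{\,2}\le\frac{Cr^2}{\delta^2}\Big(\frac{r\sigma^2}\lambda+\rho^2\Big)\le\beta^2.
$$

Thus $\bar\varepsilon\le\varepsilon_*<r^{-C_0}$, and again $\varepsilon(a^{(j)})\le\varepsilon_*$.

Let $\pi(j)$ be the dominant index of $a^{(j)}$. Since $\|V\|_{\mathrm{op}}\le\sqrt{rd}$, equations (14) and (15) show that $z_j$ is within $C\sqrt r\,\varepsilon_*/\delta$ of a multiple of $v_{\pi(j)}$. This is the required angle bound.

*No atom is missed.* Suppose that an index $k$ is not in the image of $\pi$. Choose a column vector $\varphi$ with $\|\varphi\|_2\le1/s_r(V)$ such that $V\varphi$ is the $k$th coordinate vector. By (14) and (15),

$$
|z_j\varphi|\le|a^{(j)}_k|+2\rho\|\varphi\|_2\le\frac{C\varepsilon_*}{\delta\sqrt d}\qquad\text{for every }j.
$$

Non-negativity of $W'$ and $V'$ implies that $\sum_jW'_{ij}\|v_j'\|_2\le\sqrt r\,\|(W'V')_i\|_2$ for each row $i$. Moreover, $\|W'V'\|_F\le2\|WV\|_F\le2\sqrt{rd}\,\|W\|_F$. Combining these estimates gives

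$$
\|W'V'\varphi\|_2\le Cr\varepsilon_*\|W\|_F/\delta.
$$

On the other hand, $\|W'V'\varphi\|_2\ge\|WV\varphi\|_2-\|\Delta\varphi\|_2\ge(1-\rho)s_r(W)$. It follows that

$$
\tfrac34\le Cr\kappa\varepsilon_*/\delta\le Cr^{1-2C_0},
$$

which is false for large $C_0$. Hence $\pi$ is a permutation. ∎

### A.8. The role of the hypotheses

*Proof of Proposition 5.3.* In the continuous model, the values of $v_1$ are almost surely distinct. For small $\tau$, the image $v_1+\tau v_2$ orders the pixels in the same way and is therefore unimodal. This proves the first statement.

In the second statement, every atom attains its maximum at the first pixel. A unimodal signal with this property is non-increasing, and so is every non-negative combination of such signals.

For the third statement, the image $x=g_1+\tau g_2$ changes across at most $2d/\sqrt N$ edges. Construct $Z$ and $S$ for $x$ as in Section A.1. Neither (5) nor the connectedness of $S$ requires $x$ to be unimodal. Set $z=\max x$ on $S$ and $z=x$ on $Z$. Each non-empty superlevel set of $z$ consists of $S$ and some box interiors adjacent to it, so $z$ is unimodal. It differs from $x$ only on $S$. ∎

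## References

[1] D. D. Lee, H. S. Seung, Learning the parts of objects by non-negative matrix factorization, Nature 401 (1999) 788–791.

[2] M. de Jong van Lier, S. Kaji, K. Kim, Topological regularisation of non-negative matrix factorisation, preprint (2026), arXiv:2606.17531.

[3] D. Donoho, V. Stodden, When does non-negative matrix factorization give a correct decomposition into parts?, in: Advances in Neural Information Processing Systems, Vol. 16, 2003.

[4] K. Huang, N. D. Sidiropoulos, A. Swami, Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition, IEEE Trans. Signal Process. 62 (2014) 211–224.

[5] X. Fu, K. Huang, N. D. Sidiropoulos, On identifiability of nonnegative matrix factorization, IEEE Signal Process. Lett. 25 (2018) 328–332.

[6] O. Vu Thanh, N. Gillis, Maximum-volume nonnegative matrix factorization, preprint (2026), arXiv:2602.04795.

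[7] Q. Qi, Z. Chen, P. G. M. van der Heijden, Identification of NMF by choosing maximum-volume basis vectors, preprint (2026), arXiv:2603.24227.

[8] O. Vu Thanh, N. Gillis, F. Lecron, Bounded simplex-structured matrix factorization: Algorithms, identifiability and applications, arXiv:2209.12638.

[9] P. Comon, Independent component analysis, a new concept?, Signal Process. 36 (1994) 287–314.

[10] R. Bro, N. D. Sidiropoulos, Least squares algorithms under unimodality and non-negativity constraints, J. Chemom. 12 (1998) 223–247.

[11] A. M. S. Ang, N. Gillis, A. Vandaele, H. De Sterck, Nonnegative unimodal matrix factorization, in: Proceedings of ICASSP, IEEE, 2021.

[12] X. Hu, F. Li, D. Samaras, C. Chen, Topology-preserving deep image segmentation, in: Advances in Neural Information Processing Systems, Vol. 32, 2019.

[13] M. Carrière, F. Chazal, M. Glisse, Y. Ike, H. Kannan, Y. Umeda, Optimizing persistent homology based functions, in: Proceedings of the 38th International Conference on Machine Learning, 2021, pp. 1294–1303.

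[14] K. Burdzy, S. Pal, Twin peaks, arXiv:1606.08025.

[15] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, J. Combin. Theory Ser. A 47 (1988) 124–133.

[16] D. A. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, in: Proceedings of the 25th Conference on Learning Theory, 2012.

[17] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[18] H. Kesten, On the number of self-avoiding walks, J. Math. Phys. 4 (1963) 960–969.

[19] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[20] H. Edelsbrunner, J. Harer, Computational Topology: An Introduction, American Mathematical Society, 2010.

[21] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
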